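\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\clA}{\mathcal A}
\newcommand{\clL}{\mathcal L}
\newcommand{\clZ}{\mathcal Z}
\newcommand{\bbR}{\mathbb R}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmd}{\mathrm d}
\newcommand{\Id}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title[The critical horizon of output-based receding horizon control]{The worst-case horizon of output-based receding horizon control under weak state penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the output-based receding horizon control of Azmi and Rodrigues, each optimal input is applied until the predicted state has least norm. The horizon that this rule needs is determined for scalar parabolic equations with Neumann conditions, bounded time-dependent coefficients with growth bound~$\omega$, and a sufficiently fine array of indicator actuators and sensors. The state penalization may be, for example, a multiple of the identity or of the output operator. As the product~$\sigma$ of the strengths of actuation and penalization tends to zero, the worst-case threshold between divergence and exponential stability is
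$\frac1{2\sigma}(\log\frac{\omega}{2\sigma}+\frac\pi2+o(1))$.
The earlier proof requires a horizon of order~$\sigma^{-2}$. The logarithm is caused by the rule: concatenation at the midpoint succeeds with horizon~$\frac5{4\sigma}$, while every rule can fail with horizon~$\frac1{2\sigma}$. A sufficient horizon with optimal leading term is also given for abstract parabolic-like equations that are uniformly stabilizable and detectable with bounded gains.
\end{abstract}
\maketitle

\section{Introduction}
Let the state of a plant and its measured output obey
\begin{equation}\label{sys}
\dot y+Ay+A_{\rm rc}y=Bu,\qquad y(0)=y_0,\qquad w=\clZ y,
\end{equation}
where $A$ is a diffusion-like operator, $A_{\rm rc}(t)$ is a reaction--convection-like operator, and $u(t)\in\bbR^M$. Azmi and Rodrigues~\cite{AR24} stabilize~\eqref{sys} by output-based receding horizon control (ORHC). At time~$t_n$, a Luenberger observer supplies an estimate of the state. Starting from this estimate, the integral of $|Qy|^2+|u|^2$ over $(t_n,t_n+T)$ is minimized, with no terminal cost or constraint. The optimal input is then used up to the last time $t_{n+1}\in[t_n+\tau,t_n+T]$ at which the predicted state has least norm. We call this choice of $t_{n+1}$ the \emph{norm rule}.

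By \cite[Thm.~3.11]{AR24}, the closed loop is exponentially stable if $T$ is large enough. The conclusions of that paper ask how $Q$ affects the horizon and the rate, and whether the concatenation times can be fixed in advance. Our aim is to find how far the horizon can be reduced, and how much of it is due to the norm rule.

\subsection{Main contributions}
The main result concerns the equations of \cite[Sect.~4]{AR24},
\[
\tfrac{\partial}{\partial t}y-\nu\Delta y+ay+b\cdot\nabla y=\textstyle\sum_{j=1}^Mu_j1_{O_j},
\]
under Neumann conditions. The coefficients are bounded, and the $L^2$-norm of free solutions grows at rate at most~$\omega$. The domain is split into $M$ cells of diameter at most~$h$, each with one actuator and one sensor. The operator $Q$ satisfies a two-sided estimate, which holds for multiples of $\Id$ and of~$\clZ$. With $e_1$ the normalized constant function, put
\begin{equation}\label{Tstar}
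\sigma\coloneqq|B^*e_1|\,|Qe_1|,\qquad
T_*\coloneqq\frac1{2\sigma}\Bigl(\log\frac{\omega}{2\sigma}+\frac\pi2\Bigr).
\end{equation}
Fix $\tau>0$ and a small $\varepsilon>0$. If $\sigma$ and $h\log\frac1\sigma$ are small enough, Theorems~\ref{T:main} and~\ref{T:rules} give the following.
\begin{itemize}
\item If $T\ge T_*+\varepsilon/\sigma$, the norm rule is stabilizing for all admissible coefficients.
\item If $\tau\le T\le T_*-\varepsilon/\sigma$, the norm rule diverges for some $T$-periodic reaction $a(t)$, even when the state is known exactly.
\item The fixed times $t_n=nT/2$ are stabilizing as soon as $T\ge\frac5{4\sigma}$. If $T\le\frac1{2\sigma}$, one constant reaction defeats every choice of concatenation times.
\end{itemize}
This regime is reached by refining the chessboard pattern of~\cite{AR24} while keeping the weight in the cost fixed. The threshold is then of order $\sqrt M\log M$ for $Q=\Id$, and of order $M\log M$ for $Q=\clZ$.

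For the abstract equation~\eqref{sys}, we assume uniform stabilizability and detectability with bounded gains and a rate~$\mu$. The constants in these properties define a time~$\Lambda$. Theorem~\ref{T:abs} shows that a horizon $T\ge\tau+\Lambda$ of length $(\frac12+o(1))\Lambda\log(\mu\Lambda)$ suffices as $\mu\Lambda\to\infty$. By Corollary~\ref{C:sharp}, the factor $\frac12$ cannot be lowered.

\subsection{Some related literature}
The proof of \cite[Lem.~3.10]{AR24} averages the squared norm of the optimal state in time. It requires $T-\tau$ to exceed a constant of order $\mu\Lambda^2$, which is of order $\sigma^{-2}$ in the setting above. The sequel~\cite{AR26} extends the norm rule to semilinear equations, again through an averaging estimate with the factor $(T-\tau)^{-1}$; see \cite[Lem.~2.4]{AR26}. We know of no earlier lower bound for the horizon of this rule.

Explicit horizons for prescribed sampling times are obtained in \cite{Gr09,GPSW10,RA12} and, for detectable costs, in~\cite{KZG23}. Parabolic equations are treated in this way in~\cite{AK19}. These horizons are at least proportional to the best bound for the ratio of optimal cost to stage cost, which here is again of order~$\sigma^{-2}$. In discrete time, the one-step criterion is tight among nonlinear systems \cite[Thm.~5.3]{Gr09}. The benefit of concatenating near the midpoint was found in~\cite{GPSW10}.

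Several of our tools are adapted from elsewhere. Exponentially weighted estimates for optimality systems appear in \cite{GSS20,BP20}; ours follows the method of Agmon~\cite{Ag82}. The quadratic form used in Section~\ref{S:par} is a perturbation of the one behind the contraction of Riccati flows~\cite{Bo93,LW94}. Feedbacks built from local averages go back to \cite{AT14}, and a value function augmented by a multiple of $|y|^2$ is used in~\cite{AR26}.

\subsection{Contents}
Section~\ref{S:orhc} recalls the algorithm. Section~\ref{S:abs} gives the sufficient horizon for abstract equations. Section~\ref{S:par} contains the threshold and the destabilizing examples, whose proofs do not use Section~\ref{S:abs}. Section~\ref{S:concl} discusses the scope of the results.

\section{Output based receding horizon control}\label{S:orhc}
We work with real separable Hilbert spaces $V\subset H=H'\subset V'$, the inclusions being dense and compact. As in~\cite{AR24}, the operator $A\in\clL(V,V')$ is symmetric and coercive, and $A_{\rm rc}\in L^\infty(\bbR_+,\clL(V,H)+\clL(H,V'))$. We write $\clA\coloneqq A+A_{\rm rc}$. Further, $B\in\clL(\bbR^M,H)$, $\clZ\in\clL(H,\bbR^S)$, and $Q\in\clL(H,H_Q)$ for a Hilbert space $H_Q$.

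The norms of $H$, $H_Q$, $\bbR^M$, and their Hilbert products are all denoted by $|\cdot|$. The $L^2$-norm and scalar product over the time interval under consideration are $\|\cdot\|$ and $(\!(\cdot,\cdot)\!)$.

\subsection{The algorithm}
Given the state at time $s$, there is a unique input minimizing $\|(Qy,u)\|^2$ over $(s,s+T)$. It is characterized by
\begin{equation}\label{opt}
\dot y+\clA y=Bu,\qquad-\dot p+\clA^*p=Q^*Qy,\qquad p(s+T)=0,\qquad u=-B^*p.
\end{equation}
With $\zeta\coloneqq(Qy,u)$, these equations imply
\begin{equation}\label{yp}
\tfrac{\rmd}{\rmd t}(y,p)_H=-|\zeta|^2.
\end{equation}

The observer is $\dot{\widehat y}+\clA\widehat y=Bu+\mathfrak I(\clZ\widehat y-w)$, with $\widehat y(0)=\widehat y_0$. Its error $z\coloneqq\widehat y-y$ does not depend on the input. We consider observers for which, with some $\mu_1>0$,
\begin{equation}\label{obs}
|z(t)|\le C\rme^{-\mu_1t}|z(0)|,\qquad t\ge0.
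\end{equation}

Let $T\ge\tau>0$ and $t_0=0$. Step $n$ of the ORHC is as follows.
\begin{enumerate}
\item Compute the optimal pair $(y_n^*,u_n^*)$ on $[t_n,t_n+T]$ with initial state $\widehat y(t_n)$.
\item Choose $t_{n+1}\in[t_n+\tau,t_n+T]$.
\item Run the plant and the observer with the input $u_n^*$ on $(t_n,t_{n+1})$.
\end{enumerate}
Any way of making the choice in (2) is called a \emph{rule}. Algorithm~1 of~\cite{AR24} uses the norm rule
\[
t_{n+1}=\max\argmin_{t\in[t_n+\tau,\,t_n+T]}|y_n^*(t)|.
\]

\begin{definition}
A rule is \emph{stabilizing with rate $\mu_0>0$} if, for every observer satisfying~\eqref{obs} and every $0<\mu_2<\min\{\mu_0,\mu_1\}$, there is $D$ such that
\[
|(y(t),z(t))|\le D\rme^{-\mu_2t}|(y(0),z(0))|\qquad\text{for all }t\ge0\text{ and }y_0,\widehat y_0\in H.
\]
It \emph{diverges} if $|y(t_n)|\to\infty$ for some $y_0$ and the exact guess $\widehat y_0=y_0$.
\end{definition}
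An exact guess gives $z\equiv0$, so no choice of observer can prevent divergence.

\subsection{Theoretical strategy}
Stability will follow from a contraction property of the predicted states. The next lemma is the separation argument of \cite[Thm.~3.11]{AR24}, stated for time-dependent norms.

\begin{lemma}\label{L:sep}
Let $|\cdot|_s$, $s\ge0$, be norms on $H$ that are uniformly equivalent to $|\cdot|$, and let $\theta\in(0,1)$. If a rule always gives $|y_n^*(t_{n+1})|_{t_{n+1}}\le\theta|y_n^*(t_n)|_{t_n}$, then it is stabilizing with rate $T^{-1}\log\theta^{-1}$.
\end{lemma}
\begin{proof}
Constants may depend on $T$ here. On $[t_n,t_{n+1}]$ the difference $y-y_n^*$ solves the free equation with initial state $-z(t_n)$. Hence both $|y-y_n^*|$ and $|\widehat y-y_n^*|$ are at most $C\rme^{-\mu_1t_n}|z(0)|$ there. The numbers $x_n\coloneqq\rme^{\mu_2t_n}|\widehat y(t_n)|_{t_n}$ thus satisfy
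\[
x_{n+1}\le\theta\rme^{\mu_2T}x_n+C|z(0)|.
\]
Since $\theta\rme^{\mu_2T}<1$, we get $x_n\le C|(y(0),z(0))|$. Comparison with the zero input gives $\|u_n^*\|\le C|\widehat y(t_n)|$, so that $\sup|y_n^*|\le C|\widehat y(t_n)|$. The claim follows.
\end{proof}

For the lower bound, we construct a coefficient for which the optimal state first grows and then decays as slowly as optimality permits. Its least norm is attained at the end of the horizon, where it still exceeds the initial norm.

\section{Stabilizing horizons for parabolic-like equations}\label{S:abs}

\subsection{Assumptions}
We use a quantitative form of \cite[Assump.~3.7]{AR24}.

\begin{assumption}\label{A:abs}
There are $K\in L^\infty(\bbR_+,\clL(H,\bbR^M))$, $G\in L^\infty(\bbR_+,\clL(H_Q,H))$, and positive numbers $\mu,\varrho_c,\varrho_o,\varrho$ with the following property. The evolution operators $\Phi_c$ of $-\clA+BK$ and $\Phi_o$ of $-\clA+GQ$ satisfy, for $t\ge s\ge0$,
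\begin{gather*}
|(Q\Phi_c(t,s)x,K(t)\Phi_c(t,s)x)|\le\varrho_c\rme^{-\mu(t-s)}|x|,\\
|\Phi_o(t,s)(Bv-G(s)g)|\le\varrho_o\rme^{-\mu(t-s)}|(g,v)|,\qquad
|\Phi_o(t,s)x|\le\varrho\rme^{-\mu(t-s)}|x|.
\end{gather*}
\end{assumption}
We set
\[
\kappa_c\coloneqq\varrho_c/\mu,\qquad\kappa_o\coloneqq\varrho_o/\mu,\qquad\ell\coloneqq\varrho/\mu,\qquad\Lambda\coloneqq\kappa_c\kappa_o+3\ell.
\]
The assumption is preserved by forward shifts of time, so we work on $(0,T)$.

\subsection{Auxiliary results}
\begin{lemma}\label{L:gains}
Let Assumption~\ref{A:abs} hold, and let $f\in L^2((0,T),H)$.
\begin{enumerate}
\item[(a)] If $\dot x+\clA x=Bv+f$ and $x(0)=0$, then $\|x\|\le\kappa_o\|(Qx,v)\|+\ell\|f\|$.
\item[(b)] If $-\dot\psi+\clA^*\psi=Q^*g$ and $\psi(T)=0$, then $\|\psi\|\le\kappa_c\|(g,B^*\psi)\|$.
\item[(c)] There is a pair $(\phi,g)$ with $-\dot\phi+\clA^*\phi=Q^*g+f$ and $\phi(T)=0$, such that $\|\phi\|\le\ell\|f\|$ and $\|(g,B^*\phi)\|\le\kappa_o\|f\|$.
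\end{enumerate}
\end{lemma}
\begin{proof}
Each bound uses Duhamel's formula and Young's convolution inequality. For (a), write $\dot x=(-\clA+GQ)x+(Bv-GQx)+f$. For (b), let $\dot x+\clA x=BKx+\psi$ with $x(0)=0$. Then $\|(Qx,Kx)\|\le\kappa_c\|\psi\|$, and integration by parts gives $\|\psi\|^2=(\!(Qx,g)\!)-(\!(Kx,B^*\psi)\!)$. For (c), take $\phi(s)=\int_s^T\Phi_o(t,s)^*f(t)\,\rmd t$ and $g=G^*\phi$.
\end{proof}

\begin{lemma}\label{L:weight}
Let Assumption~\ref{A:abs} hold and let $0<\beta<1/\Lambda$. Every optimal state on $(0,T)$ satisfies
\[
\|\rme^{\beta t}y\|\le\frac{5\sqrt\mu\,\Lambda}{1-\beta\Lambda}|y(0)|.
\]
\end{lemma}
\begin{proof}
Put $\chi\coloneqq\rme^{\beta t}-1$, $Y\coloneqq\|\rme^{\beta t}y\|$, $P\coloneqq\|\rme^{\beta t}p\|$, and $k\coloneqq\beta\ell$. The condition on $\beta$ gives
\begin{equation}\label{beta}
k<\tfrac13,\qquad\beta\kappa_c\kappa_o<1-3k\le(1-k)^2.
\end{equation}
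By~\eqref{yp},
\begin{equation}\label{chizeta}
\|\chi\zeta\|^2=2(\!(\chi y,\dot\chi p)\!)\le2\beta YP.
\end{equation}
Lemma~\ref{L:gains}(a), applied to $\chi y$, yields
\[
(1-k)Y\le\|y\|+\kappa_o\sqrt{2\beta YP}\le\|y\|+\frac{1-k}2Y+\frac{\kappa_o^2\beta}{1-k}P.
\]
With $\widetilde P\coloneqq\kappa_oP/\kappa_c$ and~\eqref{beta}, this gives
\begin{equation}\label{YP}
Y\le3\|y\|+2\widetilde P.
\end{equation}

Next take $(\phi,g)$ from Lemma~\ref{L:gains}(c) with $f=\dot\chi p$, and put $\zeta_1\coloneqq(g,-B^*\phi)$. Part (b) applies to $\chi p+\phi$ and gives $\|\chi p+\phi\|\le\kappa_c\|\chi\zeta+\zeta_1\|$. Integrating $\frac{\rmd}{\rmd t}(\chi y,\phi)_H$ and using~\eqref{chizeta}, we find
\[
(\!(\chi\zeta,\zeta_1)\!)=(\!(\dot\chi y,\phi)\!)-\tfrac12\|\chi\zeta\|^2.
\]
The term $\|\chi\zeta\|^2$ therefore cancels when the square is expanded:
\[
\|\chi\zeta+\zeta_1\|^2=\|\zeta_1\|^2+2(\!(\dot\chi y,\phi)\!)\le\kappa_o^2\beta^2P^2+2k\beta YP\le(\kappa_o\beta P+kY/\kappa_o)^2.
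\]
Now $P\le\|p\|+\|\phi\|+\|\chi p+\phi\|$, and $\|p\|\le\kappa_c\|\zeta\|$ by (b). Hence
\[
\widetilde P\le\kappa_o\|\zeta\|+(k+\beta\kappa_c\kappa_o)\widetilde P+kY.
\]
Inserting~\eqref{YP} gives $(1-\beta\Lambda)\widetilde P\le\kappa_o\|\zeta\|+\|y\|$.

Finally, $\|\zeta\|\le\varrho_c(2\mu)^{-1/2}|y(0)|$ by optimality, and $\|y\|\le\varrho(2\mu)^{-1/2}|y(0)|+\kappa_o\|\zeta\|$ as in (a). So both $\kappa_o\|\zeta\|$ and $\|y\|$ are at most $\Lambda\sqrt{\mu/2}\,|y(0)|$. Then~\eqref{YP} gives the claim with the constant $7/\sqrt2<5$.
\end{proof}

\subsection{The sufficient horizon}
\begin{theorem}\label{T:abs}
Let Assumption~\ref{A:abs} hold, let $T\ge\tau+\Lambda$, and suppose that
\[
\theta_T\coloneqq37\sqrt{\mu\Lambda}\;\frac T\Lambda\,\rme^{-T/\Lambda}<1.
\]
Then the norm rule is stabilizing with rate $T^{-1}\log\theta_T^{-1}$, which tends to $1/\Lambda$ as $T\to\infty$. Given $\varepsilon>0$, we have $\theta_T<1$ for all $T\ge(\frac12+\varepsilon)\Lambda\log(\mu\Lambda)$, provided $\mu\Lambda$ exceeds a number depending only on~$\varepsilon$.
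\end{theorem}
\begin{proof}
Take $\beta=\Lambda^{-1}-T^{-1}$ in Lemma~\ref{L:weight}. On $[T-\Lambda,T]\subset[\tau,T]$ we have $\rme^{\beta t}\ge\rme^{T/\Lambda-2}$, and so
\[
\sqrt\Lambda\,\rme^{T/\Lambda-2}\min_{[\tau,T]}|y|\le5\sqrt\mu\,T|y(0)|.
\]
Since $5\rme^2<37$, Lemma~\ref{L:sep} applies with $\theta=\theta_T$. The last assertion follows from the formula for $\theta_T$, because $x\rme^{-x}$ decreases for $x\ge1$.
\end{proof}

\section{The critical horizon for concrete parabolic equations}\label{S:par}
Let $\Omega\subset\bbR^d$ be a bounded open convex polytope, $H=L^2(\Omega)$, $V=H^1(\Omega)$, and
\[
\langle\clA y,x\rangle=\int_\Omega\nu\nabla y\cdot\nabla x+(ay+b\cdot\nabla y)x,\qquad\nu>0.
\]
Let $0=\lambda_1<\lambda_2\le\dots$ be the Neumann eigenvalues of $-\Delta$, and let $e_1\coloneqq|\Omega|^{-1/2}$. We fix $R\ge\omega>0$, $r\in(0,1]$, and $\tau>0$.

\begin{definition}
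A pair $(a,b)$ of measurable functions on $\Omega\times\bbR_+$ is \emph{admissible} if $|a|\le R$, $|b|\le R$, and $\langle\clA(t)y,y\rangle\ge-\omega|y|^2$ for all $y\in V$ and almost all $t$.
\end{definition}
Every pair $(a,0)$ with $|a|\le\omega$ is admissible.

\subsection{Actuators, sensors, and state penalization}
\begin{assumption}\label{A:par}
Up to a null set, $\Omega$ is partitioned into $M$ convex cells $\Omega_j$ of equal volume and diameter at most~$h$. Each cell contains sets $O_j$ and $O_j'$ of volume $r|\Omega_j|$, and
\[
Bu=\textstyle\sum_ju_j1_{O_j},\qquad\clZ y=\bigl(\int_{O_j'}y\bigr)_{j=1}^M.
\]
Moreover, $\sigma_Q\coloneqq|Qe_1|>0$ and
\begin{equation}\label{Qest}
\sigma_Q\bigl(|y|-r^{-1/2}h|\nabla y|\bigr)\le|Qy|\le\sigma_Qr^{-1/2}|y|,\qquad y\in V.
\end{equation}
\end{assumption}
For a planar chessboard pattern, each cell consists of an actuator square and a neighboring sensor square.

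Let $P_hy$ be the function equal, on $\Omega_j$, to the mean of $y$ over $O_j$. Then
\[
|B^*y|=\sigma_B|P_hy|,\qquad\sigma_B\coloneqq|B^*e_1|=r\sqrt{|\Omega|/M},\qquad|P_hy|\le r^{-1/2}|y|.
\]
On a convex set of diameter at most $h$, a function $y$ with mean $\bar y$ satisfies the Poincar\'e inequality $|y-\bar y|\le\frac h\pi|\nabla y|$; see~\cite{Be03}. On each cell we also have $|y-P_hy|^2\le(1+r^{-1})|y-\bar y|^2$. Therefore
\begin{equation}\label{Ph}
|y-P_hy|\le r^{-1/2}h|\nabla y|.
\end{equation}
Thus $B^*$, and likewise $\clZ$, satisfies~\eqref{Qest} with $\sigma_B$ in place of $\sigma_Q$. In particular, $Q$ may be a nonzero multiple of $\Id$ or of $\clZ$. It may also be a nonzero multiple of the projection onto the first $N$ eigenfunctions, if $\lambda_{N+1}\ge rh^{-2}$.

With $\sigma=\sigma_B\sigma_Q$ as in~\eqref{Tstar}, our small parameter is
\[
\delta\coloneqq\sigma+h(1+|\log\sigma|).
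\]
Throughout this section Assumption~\ref{A:par} holds, $\varepsilon\in(0,\frac12)$ is fixed, and $\delta$ is small enough depending only on $(\Omega,\nu,R,\omega,r,\tau,\varepsilon)$. Constants $C$ depend only on these data. The symbol $o(1)$ refers to $\delta\to0$, uniformly in $M$, $Q$, $T$, and the admissible pair.

\subsection{Auxiliary results on the optimal states}
\begin{lemma}\label{L:feed}
Fix $\lambda>\omega$ and let $Ky\coloneqq-\lambda\bigl(|O_j|^{-1}\int_{\Omega_j}y\bigr)_j$. For every admissible pair, the solutions of $\dot y+\clA y=BKy$ satisfy
\[
\sigma_B^2|(Qy(t),Ky(t))|^2\le(\lambda^2+\sigma^2/r)\,\rme^{-2(\lambda-\omega-C_\lambda h)(t-s)}|y(s)|^2,\qquad t\ge s.
\]
\end{lemma}
\begin{proof}
We have $BK=-\lambda P_h^*$ and $|Ky|\le\lambda\sigma_B^{-1}|y|$. The bounds on $(a,b)$ give
\begin{equation}\label{Garding}
\langle\clA y,y\rangle\ge\tfrac\nu2|\nabla y|^2-C|y|^2.
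\end{equation}
Combine~\eqref{Garding} and $\langle\clA y,y\rangle\ge-\omega|y|^2$ with the weights $h$ and $1-h$. Using~\eqref{Ph},
\[
\langle\clA y,y\rangle+\lambda(P_hy,y)_H\ge(\lambda-\omega-Ch)|y|^2+\tfrac{\nu h}2|\nabla y|^2-\lambda r^{-1/2}h|y||\nabla y|\ge(\lambda-\omega-C_\lambda h)|y|^2.
\]
The claim follows from Gronwall's inequality and~\eqref{Qest}.
\end{proof}
The same computation shows that $\mathfrak Iw=-\lambda\sum_j|O_j'|^{-1}w_j1_{\Omega_j}$ gives an observer satisfying~\eqref{obs} for small~$h$.

We rescale the adjoint state as $q\coloneqq(\sigma_B/\sigma_Q)p$. The equations in~\eqref{opt} become
\begin{equation}\label{Ham}
\dot y+\clA y=-\sigma\widehat Bq,\qquad-\dot q+\clA^*q=\sigma\widehat Qy,
\end{equation}
where $\widehat B\coloneqq\sigma_B^{-2}BB^*$ and $\widehat Q\coloneqq\sigma_Q^{-2}Q^*Q$ have norm at most $1/r$. Along an optimal trajectory with final time $t_f$ we have $q(t)=\Pi(t,t_f)y(t)$. Here $\Pi$ is symmetric and nonnegative, and $(\Pi(t,t_f)x,x)_H$ equals $\sigma_B^2/\sigma$ times the minimal cost on $(t,t_f)$ from the state~$x$. Lemma~\ref{L:feed}, with $\lambda=2\omega$, gives
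\begin{equation}\label{Pibound}
|\Pi(t,t_f)|_{\clL(H)}\le C/\sigma.
\end{equation}

\begin{lemma}\label{L:F}
Put $\kappa\coloneqq\sigma h/(r\nu)$. There is $\sigma'=(1-Ch)\sigma$ such that, for every admissible pair and every solution of~\eqref{Ham}, the function
\[
F\coloneqq(y,q)_H+\kappa(|y|^2-|q|^2)
\]
satisfies $\dot F\le-\sigma'(1+2\kappa)(|y|^2+|q|^2)\le-2\sigma'|F|$.
\end{lemma}
\begin{proof}
From~\eqref{Qest} we get $(\widehat Qx,x)_H\ge(1-h)|x|^2-r^{-1}h|\nabla x|^2$, and the same holds for $\widehat B$. Hence
\[
\tfrac{\rmd}{\rmd t}(y,q)_H\le-\sigma(1-h)(|y|^2+|q|^2)+\kappa\nu(|\nabla y|^2+|\nabla q|^2).
\]
By~\eqref{Garding},
\[
\tfrac{\rmd}{\rmd t}(|y|^2-|q|^2)\le-\nu(|\nabla y|^2+|\nabla q|^2)+C(|y|^2+|q|^2).
\]
The gradient terms cancel in $\dot F$, which proves the first inequality. The second one follows from $2|F|\le(1+2\kappa)(|y|^2+|q|^2)$.
\end{proof}

The next result is the sharp form of the squeezing property in \cite[Lem.~3.10]{AR24}.

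\begin{lemma}\label{L:squeeze}
For every admissible pair and every $T\ge T_*$, the optimal states on $(0,T)$ satisfy
\[
\min_{[\tau,T]}|y|\le\rme^{\varepsilon/2-\sigma'(T-T_*)}|y(0)|.
\]
\end{lemma}
\begin{proof}
Let $|y(0)|=1$ and denote the minimum by $\theta$. We may assume that $\theta>0$.

\emph{The initial layer.} Let $\zeta_K$ be the pair $(Qy_K,Ky_K)$ generated from $y(0)$ by the feedback of Lemma~\ref{L:feed} with $\lambda=2\omega$. By optimality, $\zeta$ is orthogonal to $\zeta_K-\zeta$. Equivalently, $\|\zeta-\frac12\zeta_K\|=\frac12\|\zeta_K\|$. For $s\in(0,T)$ it follows that
\[
\|\zeta\|_{L^2(s,T)}\le\tfrac12\|\zeta_K\|+\tfrac12\|\zeta_K\|_{L^2(s,T)}\le\tfrac12(1+\rme^{-\omega s/2})\,\sigma_B^{-1}\sqrt{2\omega+o(1)}.
\]
Thus, by~\eqref{yp},
\[
(y(s),q(s))_H\le(1+\rme^{-\omega s/2})^2\,\frac{\omega+o(1)}{2\sigma}.
\]
Fix $s\ge\tau$, independent of $\delta$, with $(1+\rme^{-\omega s/2})^2<\rme^{\varepsilon/2}$. Since $\|Bu\|\le r^{-1/2}\sigma_B\|\zeta_K\|\le C$, we have $|y(s)|\le C$. Consequently
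\begin{equation}\label{Fs}
F(s)\le\rme^{\varepsilon/2}\frac{\omega}{2\sigma}.
\end{equation}

\emph{The slow decay.} The function $F$ is nonincreasing and $F(T)=\kappa|y(T)|^2$, so $f\coloneqq F/\theta^2$ is nonnegative. For $x\ge0$ let
\[
\varphi(x)\coloneqq\min_{g\ge1}\Bigl(g^2+\frac{x^2}{g^2}\Bigr)=\begin{cases}1+x^2,&x\le1,\\2x,&x\ge1.\end{cases}
\]
This function is increasing and has Lipschitz constant $2$. On $[s,T]$ we have $|y|\ge\theta$, and therefore
\[
\varphi(f)\le\varphi(\theta^{-2}|y||q|)+2\kappa\theta^{-2}|y|^2\le(1+2\kappa)\theta^{-2}(|y|^2+|q|^2).
\]
Lemma~\ref{L:F} now gives $\dot f\le-\sigma'\varphi(f)$ on $[s,T]$. Hence
\[
\sigma'(T-s)\le\int_0^{f(s)}\frac{\rmd x}{\varphi(x)}\le\frac\pi4+\frac12\max\{0,\log f(s)\}.
\]
The left side exceeds $\pi/4$ for small $\delta$. Together with~\eqref{Fs} and~\eqref{Tstar}, this yields
\[
\log\theta\le\tfrac\varepsilon4+\sigma T_*-\sigma'(T-s)=\tfrac\varepsilon4+(\sigma-\sigma')T_*+\sigma's-\sigma'(T-T_*).
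\]
It remains to note that $(\sigma-\sigma')T_*+\sigma's\le C\delta$.
\end{proof}

Away from both ends of the horizon, a different norm is contracted much sooner. Let
\[
N(t,t_f;x)\coloneqq(\Pi(t,t_f)x,x)_H+\kappa|x|^2,\qquad|x|_t\coloneqq N(t,t+T;x)^{1/2}.
\]
By~\eqref{Pibound}, the norms $|\cdot|_t$ are equivalent to $|\cdot|$, uniformly in $t$.

\begin{lemma}\label{L:interior}
For every admissible pair and $0<t<T$, the optimal states on $(0,T)$ satisfy
\[
|y(t)|_t\le(1+Ch)\,\rme^{-\sigma't}\coth(\sigma'(T-t))\,|y(0)|_0.
\]
\end{lemma}
\begin{proof}
Along any optimal trajectory,~\eqref{Pibound} gives
\begin{equation}\label{qsmall}
\kappa|q|^2\le\kappa|\Pi|_{\clL(H)}(y,q)_H\le Ch\,(y,q)_H.
\end{equation}
So $(1-Ch)N\le F\le N$ along it, and Lemma~\ref{L:F} implies
\[
N(t,T;y(t))\le(1+Ch)\rme^{-2\sigma't}|y(0)|_0^2.
\]
Let $x\ne0$, $N_1\coloneqq N(t,T;x)$, $N_2\coloneqq N(t,t+T;x)$, and $\rho\coloneqq(N_2/N_1)^{1/2}\ge1$. It remains to show that $\rho\le\coth(\sigma'(T-t))$.

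Let $(y_1,q_1)$ and $(y_2,q_2)$ be the corresponding optimal solutions of~\eqref{Ham}, both starting from $x$ at time~$t$. The quantity $(y_1,q_2)_H-(y_2,q_1)_H$ is constant on $[t,T]$, and $q_1(T)=0$. Hence $(y_1(T),q_2(T))_H=N_2-N_1$. Now let $F$ be associated with the solution $(y_2-\rho y_1,q_2-\rho q_1)$. Then
\[
F(t)\le(1-\rho)(N_2-\rho N_1)=-\rho(\rho-1)^2N_1,
\]
while~\eqref{qsmall}, applied to $(y_2,q_2)$, gives
\[
F(T)\ge-\rho(N_2-N_1)=-\rho(\rho^2-1)N_1.
\]
Since $\dot F\le2\sigma'F$, we obtain $\rho+1\ge\rme^{2\sigma'(T-t)}(\rho-1)$. This is the required bound.
\end{proof}

\subsection{Destabilizing reactions}
From now on $b=0$ and $a=-\alpha(t)$. Write $y=\xi e_1+y^\perp$, with $y^\perp$ orthogonal to $e_1$. Then
\begin{gather}
\dot\xi=\alpha\xi+(Bu,e_1)_H,\label{mean}\\
|y^\perp(t)|\le\Psi(t,s)|y^\perp(s)|+\int_s^t\Psi(t,t')|Bu(t')|\,\rmd t',\qquad\Psi(t,s)\coloneqq\exp\int_s^t(\alpha-\nu\lambda_2).\label{perp}
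\end{gather}
We begin with constant reactions.

\begin{lemma}\label{L:const}
Let $\widehat y_0=y_0=e_1$, and use any rule.
\begin{enumerate}
\item[(a)] If $\alpha=\sigma$ and $T\le\frac1{2\sigma}$, then $|y(t)|\ge\rme^{\sigma t/8}$ for all $t\ge0$.
\item[(b)] If $\alpha=0$, then $|y(t)|\ge\rme^{-(1+\varepsilon)\sigma t}$ for all $t\ge0$, whatever the horizon.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vartheta=(\rme-1)/2$ in case (a), and $\vartheta=1$ in case (b). We claim that
\begin{equation}\label{Piconst}
(\Pi(t,t_f)x,x)_H^{1/2}\le\sqrt\vartheta\,|(x,e_1)_H|+C\sqrt\sigma\,|x|,\qquad0\le t_f-t\le T.
\end{equation}
To see this, start from $x$ and use the input $u=0$ in case (a), and $u=-\sigma\sigma_B^{-2}\xi B^*e_1$ in case (b). Then $\dot\xi=\sigma\xi$ and $\dot\xi=-\sigma\xi$, respectively. In both cases, direct integration gives
\[
\sigma^{-1}\sigma_B^2\|(\xi Qe_1,u)\|^2\le\vartheta(x,e_1)_H^2.
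\]
By~\eqref{perp} we have $\|y^\perp\|\le C|x|$, so $\sigma^{-1}\sigma_B^2\|Qy^\perp\|^2\le C\sigma|x|^2$. This proves~\eqref{Piconst}.

In the closed loop, $Bu(t)=-\sigma\widehat B\Pi(t,t_n+T)y(t)$ on $(t_n,t_{n+1})$. Note that $(\widehat Be_1,e_1)_H=1$. Thus~\eqref{Piconst} and the Cauchy--Schwarz inequality for the form of $\Pi$ give
\[
|Bu|\le C\sigma|y|,\qquad|(Bu,e_1)_H|\le\sigma(\vartheta|\xi|+C\sqrt\sigma|y|).
\]
Suppose that $|y^\perp|\le\xi$ on $[0,t]$. On that interval,
\begin{equation}\label{xigrow}
\dot\xi\ge(\alpha-\vartheta\sigma-C\sigma^{3/2})\xi\ge-2\sigma\xi.
\end{equation}
So $0<\xi(t')\le\rme^{2\sigma(t-t')}\xi(t)$ for $t'\le t$, and~\eqref{perp} gives $|y^\perp(t)|\le C\sigma\xi(t)<\xi(t)$. By continuity, $|y^\perp|\le\xi$ and~\eqref{xigrow} hold for all times. Both assertions follow, because $1-(\rme-1)/2>\frac18$.
\end{proof}

Longer horizons require a time-dependent reaction. Fix $\eta\in(0,\omega]$ such that $4\eta\le\varepsilon$ and
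\[
c\coloneqq\rme^{2\eta}\le\cosh(\omega\tau).
\]
We first construct a solution of the scalar version of~\eqref{Ham},
\begin{equation}\label{scalar}
\dot\xi_0=\alpha\xi_0-\sigma q_0,\qquad\dot q_0=-\alpha q_0-\sigma\xi_0,
\end{equation}
guided by the cases of equality in the proof of Lemma~\ref{L:squeeze}.

\begin{lemma}\label{L:scalar}
Let $\frac1{2\sigma}\le T\le T_*-\frac\varepsilon\sigma$. There are $L\in(0,T-\frac1{4\sigma}]$, a function $\alpha$ on $[0,T)$, and a solution of~\eqref{scalar} with $\xi_0(0)=1$ and $q_0(T)=0$, such that:
\begin{enumerate}
\item[(a)] $\alpha=\omega$ on $[0,L)$, $0\le\alpha\le\sigma$ on $[L,T-1)$, $\alpha=-\eta$ on $[T-1,T)$, and $\rme^{\omega L}\le C\sigma^{-1/2}$;
\item[(b)] $\xi_0\ge c$ on $[\tau,T-1]$, and $\xi_0(t)=c\,\rme^{-\eta(t-T+1)}+o(1)$ on $[T-1,T]$;
\item[(c)] $q_0(0)\le\omega/\sigma$, and $0\le q_0\le c$ on $[T-\frac1{4\sigma},T]$.
\end{enumerate}
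\end{lemma}
\begin{proof}
We construct the solution backwards from the final time, which we temporarily place at $0$.

On $[-1,0]$ take $\alpha=-\eta$ and the solution with $q_0(0)=0$ and $\xi_0(-1)=c$. On this interval, $0\le q_0\le C\sigma$ and $\xi_0=c\,\rme^{-\eta(t+1)}+O(\sigma)$.

For $t\le-1$ let $\phi(t)\coloneqq\arctan(q_0(-1)/c)-\sigma(t+1)$. Define $D_1=\frac\pi{4\sigma}+O(1)$ by $\phi(-D_1)=\frac\pi4$, and continue the solution by
\begin{align*}
\alpha&=\sigma\tan\phi,&\xi_0&=c,\quad q_0=c\tan\phi,&&\text{on }[-D_1,-1),\\
\alpha&=0,&\xi_0&=q_0=c\,\rme^{-\sigma(t+D_1)},&&\text{on }(-\infty,-D_1).
\end{align*}
Substitution shows that~\eqref{scalar} holds. Put
\[
\omega_\sigma\coloneqq\sqrt{\omega^2+\sigma^2},\qquad X\coloneqq\frac{\omega_\sigma}{\sqrt{2\omega\sigma}},\qquad D_2\coloneqq D_1+\frac1\sigma\log\frac Xc.
\]

Let $D\in[1,D_2]$. At time $-D$ we have $c\le\xi_0\le X$ and $0\le q_0\le\xi_0$. Replace $\alpha$ by $\omega$ for $t<-D$, and solve~\eqref{scalar} backwards from $-D$. There $\ddot\xi_0=\omega_\sigma^2\xi_0$, and the left derivative at $-D$ lies between $(\omega-\sigma)\xi_0$ and $\omega\xi_0$. Hence $\xi_0(t)=m\cosh(\omega_\sigma(t-t_m))$ for $t\le-D$, with $t_m<-D$, $m>0$, and
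\[
m^2=\xi_0^2-\frac{\dot\xi_0^2}{\omega_\sigma^2}\le X^2\Bigl(1-\frac{(\omega-\sigma)^2}{\omega_\sigma^2}\Bigr)=1.
\]
So there is a unique time $-D-L\in[t_m,-D)$ at which $\xi_0=1$, and $L=L(D)$ is continuous in~$D$. At that time $\dot\xi_0\ge0$, which means $q_0\le\omega/\sigma$. It also follows that
\[
\xi_0(-D-L+t)\ge\cosh(\omega t),\qquad0\le t\le L.
\]
In particular, $\rme^{\omega L}\le2X\le C\sigma^{-1/2}$, and thus $1+L\le\frac1{4\sigma}$.

The total length $D+L(D)$ is less than $\frac1{2\sigma}$ for $D=1$. For $D=D_2$ it is at least
\[
D_2\ge T_*-\frac{2\eta}\sigma-C\ge T_*-\frac\varepsilon\sigma.
\]
We can therefore choose $D$ with $D+L=T$, and shift $[-T,0]$ to $[0,T]$. Since $\min\{D,D_1\}\ge\frac1{4\sigma}$ and $\cosh(\omega\tau)\ge c$, all the stated properties hold.
\end{proof}

The localized actuators also excite the nonconstant modes. We show that these affect neither the growth of the state nor the choice made by the norm rule.

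\begin{lemma}\label{L:pde}
Let $T$ and $\alpha$ be as in Lemma~\ref{L:scalar}. Let $y$ be an optimal state on $(0,T)$ with $\xi(0)=1$ and $|y^\perp(0)|\le1$. Then $T$ is the only minimizer of $|y|$ on $[\tau,T]$, and
\[
\xi(T)\ge\rme^{\eta/2},\qquad|y^\perp(T)|\le\xi(T).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: bounds for the nonconstant modes.} Put $\gamma\coloneqq\frac12\min\{\nu\lambda_2,\omega\}$ and $\Gamma\coloneqq\rme^{(\omega-\gamma)L}\ge1$. Since $\sigma\le\gamma$, Lemma~\ref{L:scalar}(a) gives $\Psi(t,s)\le\Gamma\rme^{-\gamma(t-s)}$, and the factor $\Gamma$ can be omitted if $s\ge L$. It also gives
\begin{equation}\label{Gamma}
\sigma\Gamma^2\le C\sigma^{\gamma/\omega}=o(1).
\end{equation}
By~\eqref{perp}, every solution $x$ with an input $v$ satisfies
\begin{equation}\label{perp2}
\|x^\perp\|+\sup|x^\perp|\le C\Gamma\bigl(|x^\perp(0)|+\sigma_B\|v\|\bigr).
\end{equation}

Consider the minimization of $\sigma_Q^2\|\xi\|^2+\|u\|^2$ subject to~\eqref{mean} and $\xi(0)=1$. Its optimality system is~\eqref{scalar}. So its minimizer is
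\[
u_0=-(\sigma_Q/\sigma_B)q_0B^*e_1,
\]
with state $\xi_0$ and cost $(\sigma_Q/\sigma_B)q_0(0)\le\omega/\sigma_B^2$. Use $u_0$ as a competitor in the full problem. By~\eqref{perp2}, the optimal pair $(y,u)$ satisfies
\begin{equation}\label{apriori}
\sigma_B\|(Qy,u)\|\le\sqrt\omega+C\sigma\Gamma\le C,\qquad\|y^\perp\|+\sup|y^\perp|\le C\Gamma.
\end{equation}

\emph{Step 2: the mean follows the scalar solution.} Let $v\coloneqq u-u_0$, and let $x$ be the solution with input $v$ and zero initial state. Then $x=\bar\xi e_1+x^\perp$, with $\bar\xi\coloneqq\xi-\xi_0$. The optimality of $u$ and of $u_0$ gives
\[
(\!(u,v)\!)+(\!(Qy,Qx)\!)=0,\qquad(\!(u_0,v)\!)+\sigma_Q^2(\!(\xi_0,\bar\xi)\!)=0.
\]
We subtract, multiply by $\sigma_B^2$, and use~\eqref{perp2} and~\eqref{apriori}:
\[
E^2\coloneqq\sigma_B^2\|v\|^2+\sigma^2\|\bar\xi\|^2=-\sigma_B^2(\!(Qy^\perp,\bar\xi Qe_1)\!)-\sigma_B^2(\!(Qy,Qx^\perp)\!)\le C\sigma\Gamma E.
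\]
Thus $E\le C\sigma\Gamma$. Moreover, $\dot{\bar\xi}=\alpha\bar\xi+g$, with $\bar\xi(0)=0$ and $\|g\|\le E$. On $[0,L]$ this gives $|\bar\xi|\le C\rme^{\omega L}E\le C\sigma^{-1/2}E$. On $[L,T]$, where $\alpha\le\sigma$, it gives
\[
\bar\xi(t)^2\le\bar\xi(L)^2+2\sigma\|\bar\xi\|^2+2\|\bar\xi\|\|g\|\le CE^2/\sigma.
\]
By~\eqref{Gamma}, we conclude that $\sup_{[0,T]}|\xi-\xi_0|\le C\sqrt\sigma\,\Gamma=o(1)$.

\emph{Step 3: the end of the horizon.} On $[T-\frac1{4\sigma},T]\subset[L,T]$ we have $|Bu_0|\le C\sigma$, by Lemma~\ref{L:scalar}(c). Also $\|Bv\|\le CE$. Hence~\eqref{perp} gives, for $t\in[T-1,T]$,
\[
|y^\perp(t)|\le C\Gamma\rme^{-\gamma/(4\sigma)}+C\sigma+CE=o(1).
\]
So $1\le|y|\le2c$ on $[T-1,T]$, and both $\xi(T)$ and $|y(T)|$ equal $\rme^\eta+o(1)$. This proves the two inequalities of the lemma.

Since $q(T)=0$, the adjoint equation gives $|q|\le C\sigma$ on $[T-1,T]$. On that interval, therefore,
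\[
\tfrac12\tfrac{\rmd}{\rmd t}|y|^2\le-\eta|y|^2+C\sigma^2<0.
\]
On $[\tau,T-1]$ we have $|y|\ge\xi\ge\rme^{2\eta}-o(1)>|y(T)|$. Thus $T$ is the only minimizer.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{T:main}
Let $\varepsilon\in(0,\frac12)$. There is $\delta_0>0$, depending only on $(\Omega,\nu,R,\omega,r,\tau,\varepsilon)$, such that the following holds under Assumption~\ref{A:par} whenever $\sigma+h(1+|\log\sigma|)\le\delta_0$. Let $T_*$ be as in~\eqref{Tstar}.
\begin{enumerate}
\item[(i)] If $T\ge T_*+\varepsilon/\sigma$, then for every admissible pair the norm rule is stabilizing with rate
\[
(1-\varepsilon)\sigma\Bigl(1-\frac{T_*}T\Bigr)-\frac\varepsilon{2T}>0.
\]
\item[(ii)] If $\tau\le T\le T_*-\varepsilon/\sigma$, then the norm rule diverges for $b=0$ and some $T$-periodic reaction $a=a(t)$ with $|a|\le\omega$. It still diverges if $\tau$ is replaced by any number in $[\tau,T]$.
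\end{enumerate}
\end{theorem}
\begin{proof}
Admissibility is preserved by forward shifts of time, and $\sigma'\ge(1-\varepsilon)\sigma$. So (i) follows from Lemmas~\ref{L:squeeze} and~\ref{L:sep}.

If $T\le\frac1{2\sigma}$, then (ii) follows from Lemma~\ref{L:const}(a). Otherwise, extend the function $\alpha$ of Lemma~\ref{L:scalar} periodically, and take $a=-\alpha$ and $\widehat y_0=y_0=e_1$. Optimal states depend linearly on their initial state. Hence Lemma~\ref{L:pde} gives, by induction,
\[
t_n=nT,\qquad|y^\perp(t_n)|\le\xi(t_n),\qquad\xi(t_n)\ge\rme^{n\eta/2}.
\]
Increasing $\tau$ does not change the minimizer, which is the right endpoint.
\end{proof}

\begin{theorem}\label{T:rules}
Under the hypotheses of Theorem~\ref{T:main}, with $\delta_0$ small enough, the following holds.
\begin{enumerate}
\item[(i)] Let $T\ge\frac5{4\sigma}$. For every admissible pair, every rule with
\[
t_n+\tfrac5{8\sigma}\le t_{n+1}\le t_n+T-\tfrac5{8\sigma}
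\]
is stabilizing. This includes $t_n=nT/2$, and norm minimization over this shorter interval.
\item[(ii)] If $\tau\le T\le\frac1{2\sigma}$, every rule diverges for $(a,b)=(-\sigma,0)$.
\item[(iii)] For $(a,b)=(0,0)$ and $\widehat y_0=y_0=e_1$, no horizon and no rule make the state decay at a rate greater than $(1+\varepsilon)\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
In (i), the factor in Lemma~\ref{L:interior} is at most $\rme^{-5/8}\coth\frac58+o(1)<0.97$, so Lemma~\ref{L:sep} applies. Parts (ii) and (iii) are contained in Lemma~\ref{L:const}.
\end{proof}

\begin{corollary}\label{C:sharp}
Let $\varepsilon\in(0,\frac12)$ and $\tau>0$. There are systems satisfying Assumption~\ref{A:abs}, with $\mu\Lambda$ arbitrarily large, for which the norm rule diverges with the horizon
\[
T=(\tfrac12-\varepsilon)\Lambda\log(\mu\Lambda)\ge\tau+\Lambda.
\]
There are also such systems for which no horizon and no rule make all states decay at a rate greater than $(1+\varepsilon)/\Lambda$.
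\end{corollary}
\begin{proof}
Take $Q=\Id$ on a square, and refine a chessboard pattern, so that $\delta\to0$. Fix $\lambda>2\omega$, take $K$ from Lemma~\ref{L:feed}, and let $G=-\lambda\Id$. For small $h$ and every admissible pair, Assumption~\ref{A:abs} holds with
\[
\mu=\lambda-2\omega,\qquad\varrho=1,\qquad\varrho_o=\sigma\varrho_c=\sqrt{\lambda^2+\sigma^2/r}.
\]
Hence $\sigma\Lambda\to(1-2\omega/\lambda)^{-2}$ and $T_*/(\Lambda\log(\mu\Lambda))\to\frac12(1-2\omega/\lambda)^2$. Choose $\lambda$ large, and apply Theorems~\ref{T:main}(ii) and~\ref{T:rules}(iii) with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

\section{Conclusions}\label{S:concl}
For fine actuator arrays and weak penalization, the worst-case horizon of the norm rule has been located up to an error $o(1/\sigma)$. To this accuracy it does not depend on the diffusion coefficient, the bound~$R$, or the fixed minimal sampling time.

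\subsection{On the state-penalization operator~$Q$}
Among the operators satisfying~\eqref{Qest}, only the number $|Qe_1|$ enters the threshold. If $k>0$ is fixed and $M\to\infty$ with $h=O(M^{-1/d})$, then
\[
T_*\sim\frac{\sqrt M\log M}{4kr|\Omega|^{1/2}}\quad\text{for }Q=k\Id,\qquad\qquad T_*\sim\frac{M\log M}{2kr^2|\Omega|}\quad\text{for }Q=k\clZ.
\]
Thus splitting the same actuated volume into more pieces lengthens the required horizon, when the weight $k$ is kept fixed. By Theorems~\ref{T:main}(i) and~\ref{T:rules}(iii), the best rate that long horizons can guarantee is $(1+o(1))\sigma$. When $\sigma$ is not small, Theorem~\ref{T:abs} still provides a horizon, but we do not determine the threshold.

\subsection{On the ORHC pair~$(\tau,T)$}
In the periodic examples, the norm rule concatenates at the end of the horizon, just before a burst of growth that the prediction has not seen. Enlarging $\tau$ does not prevent this. Keeping the concatenation time away from both ends does, and the horizon is then within a factor $\frac52$ of what any rule can achieve in the worst case.

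The destabilizing reaction depends on $T$. For time-independent coefficients, our results only place the threshold of the norm rule between $\frac1{2\sigma}$ and $T_*+o(1/\sigma)$. Its value is left open, as is the best constant between $\frac12$ and $\frac54$ in Theorem~\ref{T:rules}.

\end{document}
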